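# Nearly Exact Computer-Aided Analysis of First-Order Methods under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance estimation computes worst-case guarantees by semidefinite programming, provided that the function class has suitable interpolation conditions. Such conditions have been missing for convex $(L_0,L_1)$-smooth functions. We construct a finite system of inequalities, linear in a Gram matrix once the gradient norms are prescribed, that is necessary for $(L_0,L_1)$-interpolation and sufficient for $(L_0,1.2L_1)$-interpolation. The factor does not depend on the dimension, the number of points, the gradient norms or the distance to a minimizer, and nothing is lost in $L_0$. This gives nearly exact semidefinite templates for any number of iterations of gradient, clipped, normalized and momentum methods. The system uses auxiliary vectors that couple all the points. We show that such coupling is indispensable, because inequalities on a bounded number of points lose an unbounded factor even along trajectories of gradient descent. We also show that no finite semidefinite description is exact.

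## 1 Introduction

We study first-order methods for the problem

$$\min_{x\in\mathbb R^d} f(x),$$

with a convex differentiable objective. If the gradient is Lipschitz, the worst case of a fixed-step method is the value of a semidefinite program (SDP). This is the Performance Estimation Problem (PEP) of Drori and Teboulle [2]. Its exactness rests on the theorem of Taylor, Hendrickx and Glineur [10], by which one inequality per ordered pair of points decides whether finite data come from a smooth convex function.

The $(L_0,L_1)$-smoothness assumption [12, 1] lets the curvature be as large as $L_0+L_1\|\nabla f(x)\|$. Rates for gradient methods on convex functions of this class were obtained in [3, 11, 5], and the oracle complexity was determined up to a logarithm in [8]. Each of these analyses is carried out by hand.

Krivchenko [4] proposed to bring PEP to this class through *templates*: SDPs in which the troublesome quantities, such as the gradient norm, are frozen as parameters. The template of [4] treats one gradient step. It uses relaxed two-point inequalities whose constants contain $e^{L_1R}$, where $R$ bounds the distance to a minimizer, and its conservatism is not quantified. That paper identifies the lack of SDP-compatible interpolation conditions as the basic obstacle to going further.

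We remove this obstacle at the price of a universal factor below $1.2$ in $L_1$. The closest earlier result is due to Zoll and Grimmer [13]. They show that two-point conditions characterize inexactly smooth convex functions up to a factor of at most two. Their modulus of smoothness does not depend on the gradient, and we prove that no analogous two-point theorem holds here. Auxiliary vectors appear in the approximate interpolation conditions for convex sets of Luner and Grimmer [6]. Prescribing gradient norms in a PEP is an idea of [4] and, for Lipschitz gradients, of Takezawa and Gorbunov [9].

**Contributions.**

- We give SDP-compatible conditions that are necessary for interpolation with constants $(L_0,L_1)$ and sufficient with constants $(L_0,cL_1)$. The factor $c$ can be arbitrarily close to $1+1/(2e)<1.184$, and the number of auxiliary vectors per point is logarithmic in the problem scales (Theorem 1).
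- For any number of iterations, and any method whose coefficients depend on the observed gradient norms, we obtain an SDP whose value lies between the true worst cases for $(L_0,L_1)$ and $(L_0,cL_1)$ (Theorem 2).
- For each fixed $m\ge2$, all valid $m$-point inequalities together still lose a factor of order $\ln(L_1G/L_0)$, where $G$ is the largest gradient norm, and this order is sharp. They also miss a convergence property that we prove: gradient descent converges linearly at sufficiently large gradients for every step size (Theorems 3 and 4).

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $f^*$ is the Fenchel conjugate. For a differentiable $\Psi$ we write

$$B_\Psi(g,q)=\Psi(g)-\Psi(q)-\langle\nabla\Psi(q),g-q\rangle .$$

Fix $L_0,L_1>0$ and put $\ell(s)=L_0+L_1s$.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable.

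**Assumption 2 (Symmetric $(L_0,L_1)$-smoothness [1]).** For all $x,y$,

$$\|\nabla f(x)-\nabla f(y)\|\le \ell\Big(\sup_{z\in[x,y]}\|\nabla f(z)\|\Big)\|x-y\|.$$

The class of functions satisfying both assumptions is $\mathcal F_{L_0,L_1}$. The method $(L_0,L_1)$-GD with step size $\eta>0$ is

$$x^{t+1}=x^t-\frac{\eta\,\nabla f(x^t)}{L_0+L_1\|\nabla f(x^t)\|}.$$

By *data* we mean a finite family $\{(x_i,g_i,f_i)\}_{i\in I}$. As usual in PEP, $I$ contains an index $*$ with $g_*=0$, which represents a minimizer. The data are *$\mathcal F_{L_0,L_1}$-interpolable* if some $f$ in this class has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. We set

$$G_i=\|g_i\|,\qquad h_i=\langle g_i,x_i\rangle-f_i .$$

Interpolation is equivalent to $f^*(g_i)=h_i$ and $x_i\in\partial f^*(g_i)$ for all $i$.

To avoid assuming second derivatives, we use

$$\overline D^2h(p;v)=\limsup_{t\downarrow0}\frac{h(p+tv)+h(p-tv)-2h(p)}{t^2}.$$

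Schwarz's classical criterion says that a continuous function on an interval is convex if this quantity is nonnegative at every interior point. Indeed, after adding $\varepsilon t^2$ and subtracting an affine function, it cannot have an interior local maximum.

## 3 Properties of $(L_0,L_1)$-smooth convex functions and their conjugates

The following growth bounds are known [1, 11].

**Lemma 1.** If $f\in\mathcal F_{L_0,L_1}$, then for all $y,\xi$,

$$\ell(\|\nabla f(y+\xi)\|)\le \ell(\|\nabla f(y)\|)\,e^{L_1\|\xi\|},$$

$$f(y+\xi)\le f(y)+\langle\nabla f(y),\xi\rangle+\tfrac12\,\ell(\|\nabla f(y)\|)\,e^{L_1\|\xi\|}\|\xi\|^2 .$$

*Proof.* The gradient is continuous, hence locally Lipschitz by Assumption 2. Along a unit-speed line its derivative has norm at most $\ell(\|\nabla f\|)$ almost everywhere. Grönwall's inequality gives the first bound, and integrating twice gives the second. ∎

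Conjugation turns Assumption 2 into a lower bound on curvature. Vankov et al. [11, Proposition 2.4] observed this for superlinear $C^2$ functions with positive definite Hessian. We need it without these restrictions.

**Lemma 2.**

(a) If $f\in\mathcal F_{L_0,L_1}$ and $q,q+v\in\operatorname{dom}f^*$, then the function

$$t\mapsto f^*(q+tv)-\int_0^t\frac{(t-\tau)\|v\|^2}{\ell(\|q+\tau v\|)}\,d\tau \tag{1}$$

is convex on $[0,1]$.

(b) If $h:\mathbb R^d\to\mathbb R$ is continuous and $\overline D^2h(p;v)\ge\|v\|^2/\ell(\|p\|)$ for all $p,v$, then $h$ is convex and $h^*\in\mathcal F_{L_0,L_1}$.

*Proof.* (a) Let $p\in\operatorname{dom}f^*$. Ekeland's variational principle gives points $y_n$ with $\langle p,y_n\rangle-f(y_n)\to f^*(p)$ and $\nabla f(y_n)\to p$. Put $\xi=tv/\ell(\|p\|)$ and add the two inequalities

$$f^*(p\pm tv)\ge\langle p\pm tv,y_n\pm\xi\rangle-f(y_n\pm\xi).$$

Applying Lemma 1 and letting $n\to\infty$ gives

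$$f^*(p+tv)+f^*(p-tv)-2f^*(p)\ge\big(2-e^{L_1\|\xi\|}\big)\frac{t^2\|v\|^2}{\ell(\|p\|)} .$$

A closed convex function is continuous on each segment in its domain, so Schwarz's criterion applies to (1).

(b) By the same criterion, (1) is convex with $h$ in place of $f^*$. Thus $h$ is convex, and for $x\in\partial h(q)$,

$$h(g)\ge h(q)+\langle x,g-q\rangle+\phi(g,q),\qquad \phi(g,q):=\int_0^1\frac{(1-t)\|g-q\|^2\,dt}{\ell(\|q+t(g-q)\|)}. \tag{2}$$

Hence $h$ is strictly convex. It is also superlinear, as we see by taking $q=0$ and using $\int_0^\infty ds/\ell(s)=\infty$. So $h^*$ is finite and differentiable.

Let $q=\nabla h^*(x)$ and $g=\nabla h^*(y)$. Adding (2) to the same inequality with the points exchanged gives

$$\langle y-x,g-q\rangle\ge\frac{\|g-q\|^2}{\ell(\max\{\|g\|,\|q\|\})},$$

which implies Assumption 2. ∎

By part (a), inequality (2) also holds for $h=f^*$. Interpolable data therefore satisfy

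$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\phi(g_j,g_i), \tag{3}$$

a refinement of [11, Lemma 2.7].

Our interpolants will be assembled from radial functions. For a parameter $\Lambda>0$ and $r,s\ge0$, define

$$C(s)=\int_0^s\frac{t\,dt}{L_0+\Lambda t},\qquad \rho(s)=\frac{\Lambda s}{(L_0+\Lambda s)^2},$$

$$P(s)=\int_0^s\rho(t)\,dt,\qquad E_r(s)=\int_0^s\big(P(t)-P(r)\big)_+\,dt .$$

We will repeatedly use that **$s\rho(s)$ increases and $\rho(s)/s$ decreases**.

For a vector $p$ we write $C(p)=C(\|p\|)$ and $E_r(p)=E_r(\|p\|)$. Both functions are convex and continuously differentiable, and $E_r$ vanishes on the ball of radius $r$. With $s=\|p\|$ and $n=p/s$,

$$\nabla^2C(p)=\frac{\mathrm{Id}}{L_0+\Lambda s}-\rho(s)\,nn^\top,\qquad 
\nabla^2E_r(p)=\rho(s)\,nn^\top+\frac{P(s)-P(r)}{s}(\mathrm{Id}-nn^\top), \tag{4}$$

where the second formula holds for $s>r$. The functions $C$ and $E_0$ are twice continuously differentiable at the origin as well.

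Given $\theta\in(0,1]$, a *piece with cutoff $r$* is a function $A+C+\theta E_r$ with $A$ affine. A piece has the curvature we need outside the ball of radius $r$. As in [10, 13], we interpolate by conjugating a maximum. Here we must also ensure that inside its ball each piece is covered by others.

**Lemma 3 (Gluing).** Let $h$ be the maximum of finitely many pieces. Suppose that:

1. for each $j\in I$, some piece has value $h_j$ and gradient $x_j$ at $g_j$;
2. every piece is at most $h_j$ at $g_j$, for all $j\in I$;
3. at every point $p$, the maximum is attained by a piece whose cutoff is zero or less than $\|p\|$.

Then $h^*$ belongs to $\mathcal F_{L_0,\Lambda/\theta}$ and interpolates the data.

*Proof.* The piece in condition 3 is twice differentiable at $p$. By (4), with $s=\|p\|$, the eigenvalues of its Hessian are at least

$$\frac1{L_0+\Lambda s}-(1-\theta)\rho(s)=\frac{L_0+\theta\Lambda s}{(L_0+\Lambda s)^2}\ge\frac1{L_0+\Lambda s/\theta}.$$

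The last step uses $\theta+1/\theta\ge2$. This piece touches $h$ from below at $p$, so Lemma 2(b) applies with $\Lambda/\theta$ in place of $L_1$. Conditions 1 and 2 give $h(g_j)=h_j$ and $x_j\in\partial h(g_j)$. ∎

The next lemma is the source of the universal constant. Far from the origin, $E_r$ has far too much curvature in tangential directions. However, a line that passes close to the ball of radius $r$ is almost radial there, and sees little of this excess.

**Lemma 4.** Let $\theta\in[4/5,1)$, $\beta=1/(2e\theta^2)$ and $\Lambda=(1+\beta)L_1$. If $f\in\mathcal F_{L_0,L_1}$, then $u=f^*-C$ is closed and convex. Moreover, if $z\in\partial u(q)$ and $r\ge\theta\|q\|$, then

$$u(g)\ge u(q)+\langle z,g-q\rangle+B_{E_r}(g,q)\qquad\text{for all }g. \tag{5}$$

*Proof.* Convexity follows from Lemma 2(a), since $\nabla^2C(p)\preceq\mathrm{Id}/\ell(\|p\|)$.

We claim that along every unit-speed line through $q$, the second derivative of $C+E_r$ is at most $1/\ell(s)$ at points of norm $s\ne r$. This is clear for $s<r$. It is also clear for $r=0$, because the line is then radial. So let $s>r>0$, and put

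$$a=\frac rs,\qquad w=\frac{\Lambda s}{L_0+\Lambda s}.$$

The line passes within distance $r/\theta$ of the origin. Hence the tangential component of its direction has squared length at most $a^2/\theta^2$. By (4), the second derivative exceeds $1/(L_0+\Lambda s)$ by at most

$$X=\frac{a^2}{\theta^2}\int_a^1\rho(\tau s)\,d\tau .$$

Convexity of $y\mapsto y^{-2}$ gives

$$\frac{\rho(\tau s)}{\rho(s)}=\frac{\tau}{(1-w+w\tau)^2}\le(1-w)\tau+\frac w\tau .$$

We integrate and use $a^2(1-a^2)/2\le1/8$ and $a^2\ln(1/a)\le1/(2e)$:

$$X\le\frac{\rho(s)}{\theta^2}\Big(\frac{1-w}8+\frac w{2e}\Big)=\beta\rho(s)\Big(1-\big(1-\tfrac e4\big)(1-w)\Big).$$

Since $\theta\ge4/5$, we have $\beta<0.29<1-e/4$. Therefore

$$X\le\frac{\beta\rho(s)}{1+\beta(1-w)}=\frac1{\ell(s)}-\frac1{L_0+\Lambda s},$$

which proves the claim.

A line has at most two points of norm $r$, and $C+E_r$ is continuously differentiable. So the claim and Lemma 2(a) show that $u-E_r$ is convex on $[q,g]$ for every $g\in\operatorname{dom}u$. Its one-sided derivative at $q$ in the direction $g-q$ is at least $\langle z-\nabla E_r(q),g-q\rangle$. This gives (5). ∎

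## 4 Construction of a nearly exact PEP template

Fix $\theta\in[4/5,1)$, take $\Lambda$ as in Lemma 4, and set

$$\varepsilon=1-\theta,\qquad c(\theta)=\frac1\theta\Big(1+\frac1{2e\theta^2}\Big).$$

Then $\Lambda/\theta=c(\theta)L_1$. We have $c(0.8)<1.61$ and $c(0.99)<1.2$, and $c(\theta)\to1+1/(2e)$ as $\theta\to1$.

For $i\in I$, put $\Psi_i=C+\theta E_{\theta G_i}$ and

$$A_i(g)=\langle x_i,g\rangle-f_i-\Psi_i(g_i)-\langle\nabla\Psi_i(g_i),g-g_i\rangle .$$

The piece $A_i+\Psi_i$ has value $h_i$ and gradient $x_i$ at $g_i$. Define $d_{ij}=h_j-C(G_j)-A_i(g_j)$. Explicitly,

$$d_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle+\gamma_i\langle g_i,g_j-g_i\rangle+\Psi_i(G_i)-C(G_j), \tag{6}$$

where $\gamma_i=\Psi_i'(G_i)/G_i$, and $\gamma_i=0$ if $G_i=0$.

A *grid* consists, for each $i$ with $G_i>0$, of positive numbers $\lambda_{i1},\dots,\lambda_{iK_i}$ and a finite set $S_i\subset(0,\infty)$. For these $i$ we introduce auxiliary vectors $q_{i1},\dots,q_{iK_i}$ and the constant

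$$\sigma_i=\tfrac14\varepsilon^3G_i^2\rho(G_i).$$

Our interpolation system is

$$d_{ij}\ge\theta E_{\theta G_i}(G_j), \tag{S1}$$

$$\|q_{ik}\|^2\le G_i^2, \tag{S2}$$

$$d_{ij}-\sigma_i+\sum_{l=1}^k\lambda_{il}\langle q_{il},g_j-q_{il}\rangle\ \ge\ E_s(G_j)+\frac{\rho(s)}{2s}(G_j-s)_+\big(s^2-\|q_{ik}\|^2\big). \tag{S3}$$

Condition (S1) is imposed for all $i,j\in I$. Conditions (S2) and (S3) are imposed for all $i$ with $G_i>0$, all $j\in I$, $1\le k\le K_i$ and $s\in S_i$. For fixed norms $G_i$, **every constraint is affine in the function values and the Gram matrix** of the vectors $x_i,g_i,q_{ik}$. The norms of the auxiliary vectors remain variables.

Given a bound $\Delta\ge\max_i(f_i-f_*)$, we define the *standard grid* by

$$\delta=\frac{\varepsilon^2}6,\qquad \underline s_i=\sqrt{\frac{\varepsilon^3}8}\,\frac{L_0G_i}{L_0+\Lambda G_i},\qquad \lambda_{ik}=\frac{\sigma_i}{G_i^2}\,e^{2\delta(k-1)}.$$

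The set $S_i$ consists of $\underline s_i$ and those numbers $G_ie^{-n\delta}$, $n=0,1,\dots$, that exceed it. The length $K_i$ is the least $K\ge1$ with $\lambda_{iK}\,\underline s_i^{\,2}\ge\Delta$. With $\kappa_i=L_1G_i/L_0$, these definitions give

$$K_i+|S_i|=O\Big(\varepsilon^{-2}\ln\Big(\frac1\varepsilon+\kappa_i+\frac1{\kappa_i}+\frac{L_1^2\Delta}{L_0}\Big)\Big). \tag{7}$$

**Theorem 1 (Interpolation).**

(a) If the data are $\mathcal F_{L_0,L_1}$-interpolable, then for every grid there are vectors $q_{ik}$ such that (S1)–(S3) hold.

(b) If (S1)–(S3) hold on the standard grid for some vectors $q_{ik}$, then the data are $\mathcal F_{L_0,\,c(\theta)L_1}$-interpolable.

*Proof of (a).* Let $f$ interpolate the data and let $u=f^*-C$. Fix $i$. We write $G=G_i$ and $r=\theta G$, and drop the index $i$ from $\sigma_i,\lambda_{ik},q_{ik}$.

Put $U=u-A_i$, so that $U(g_j)=d_{ij}$. The sum rule gives $x_i-\nabla C(g_i)\in\partial u(g_i)$. Lemma 4 at $q=g_i$ then yields

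$$U(g)\ge\theta E_r(g)+\varepsilon B_{E_r}(g,g_i), \tag{8}$$

with equality at $g=g_i$. This proves (S1). From now on assume $G>0$.

*Step 1: $U\ge\sigma$ everywhere.* For $\|g\|=s$, the right side of (8) is at least

$$\theta E_r(s)+\varepsilon\big[E_r(s)-E_r(G)-E_r'(G)(s-G)\big].$$

This expression is nonincreasing on $[0,r]$ and nondecreasing on $[G,\infty)$. Between $r$ and $G$ we have $E_r''=\rho\ge\theta\rho(G)$. There the expression is at least

$$\frac{\theta\rho(G)}2\big[\theta(s-r)^2+\varepsilon(G-s)^2\big]\ge\frac{\theta\rho(G)}2\,\theta\varepsilon\,(G-r)^2=\frac{\theta^2}{2}\varepsilon^3G^2\rho(G)\ge\sigma .$$

*Step 2: the auxiliary vectors.* Start from $U_0=U-\sigma\ge0$ and define

$$q_k=\operatorname*{argmin}_g\Big\{U_{k-1}(g)+\frac{\lambda_k}2\|g\|^2\Big\},\qquad U_k(g)=U_{k-1}(g)+\lambda_k\langle q_k,g-q_k\rangle .$$

These are the subgradients generated by a run of the proximal point method on $u^*$.

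The optimality condition gives $0\in\partial U_k(q_k)$, and $U_k$ differs from $u$ by an affine function. Apply Lemma 4 at $q_k$ with cutoff $\|q_k\|$. Both $E_{\|q_k\|}$ and its gradient vanish at $q_k$, so by induction

$$U_k(g)\ge U_{k-1}(q_k)+E_{\|q_k\|}(g)\ge E_{\|q_k\|}(g)\ge0. \tag{9}$$

By (8), $U(g)\ge U(g_i)$ whenever $\|g\|\ge G$. Hence $\|q_1\|\le G$. Since $q_k$ minimizes $U_k$, we also have $\|q_{k+1}\|\le\|q_k\|$. This proves (S2).

*Step 3: linearization.* The function $b\mapsto E_{\sqrt b}(G_j)$ is continuous on $[0,\infty)$. Its derivative at $b=s^2>0$ is

$$-\frac{\rho(s)}{2s}(G_j-s)_+,$$

which is nondecreasing in $s$. So this function is convex. The right side of (S3) is its tangent at $s^2$, evaluated at $\|q_k\|^2$. The left side is $U_k(g_j)$. Thus (9) implies (S3). ∎

*Proof of (b).* We verify the conditions of Lemma 3. The pieces $A_i+\Psi_i$, $i\in I$, give condition 1, and they satisfy condition 2 by (S1). If $G_i=0$, the cutoff of this piece is already zero. For every other $i$ we add a chain of pieces that ends with cutoff zero.

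Fix such an $i$, drop its index as before, and put $Z=G\rho(G)$, so that $\sigma=\varepsilon^3GZ/4$. Define the cutoffs

$$r_0=\theta G,\qquad r_k=e^{-\delta}\|q_k\|\quad(1\le k<K),\qquad r_K=0,$$

and the affine functions

$$\alpha_0=0,\qquad \alpha_k(g)=\frac\sigma2-\frac{\lambda_k}2\|q_k\|^2-\sum_{l=1}^k\lambda_l\langle q_l,g-q_l\rangle\quad(1\le k\le K).$$

The chain is $\Pi_k=A_i+\alpha_k+C+\theta E_{r_k}$ for $0\le k\le K$. Its first member is $A_i+\Psi_i$.

*Step 1: each piece is covered on its ball by the next.* Since $\sigma=\lambda_1G^2$ and $\lambda_{k+1}=e^{2\delta}\lambda_k$,

$$\alpha_1(g)-\alpha_0(g)=\frac{\lambda_1}2\big(\|g-q_1\|^2+G^2-\|g\|^2\big),$$

$$\alpha_{k+1}(g)-\alpha_k(g)=\frac{\lambda_{k+1}}2\big(\|g-q_{k+1}\|^2+r_k^2-\|g\|^2\big)\qquad(1\le k<K).$$

If $k<K$ and $\|g\|\le r_k$, the corresponding difference is nonnegative and $E_{r_k}(g)=0$. Hence $\Pi_{k+1}(g)\ge\Pi_k(g)$. The last piece attaining $\max_k\Pi_k(g)$ therefore has cutoff zero or less than $\|g\|$. This holds for every chain, which gives condition 3.

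*Step 2: the new pieces respect the data.* By (6) and convexity of $\Psi_i$,

$$d_{i*}=f_i-f_*+\Psi_i(G)-G\Psi_i'(G)\le\Delta .$$

For $j=*$ the right side of (S3) is zero. So $\lambda_K\|q_K\|^2\le\Delta$, and hence $\|q_K\|\le\underline s$.

Fix $k\ge1$ and $j\in I$. Let $s$ be the smallest element of $S_i$ with $s\ge\|q_k\|$, which exists by (S2). The right side of (S3) is then at least $E_s(G_j)$. Consequently,

$$h_j-\Pi_k(g_j)=d_{ij}-\alpha_k(g_j)-\theta E_{r_k}(G_j)\ge\frac\sigma2-\int_0^{G_j}\omega(t)\,dt,$$

where

$$\omega(t)=\theta\big(P(t)-P(r_k)\big)_+-\big(P(t)-P(s)\big)_+ .$$

It remains to show that the integral is at most $\sigma/2$.

*Case $s=\underline s$.* Here $P(s)\le\Lambda\underline s^{\,2}/(2L_0^2)=\varepsilon^3Z/16$, and

$$\omega(t)\le\theta P(t)-\big(P(t)-P(s)\big)\le\frac{\varepsilon^3Z}{16}-\varepsilon P(t).$$

Since $\rho(t)\ge Z/t$ for $t\ge G$, we have $P(t)\ge Z\ln2$ for $t\ge2G$. Thus $\omega(t)\le0$ for these $t$. The integral is at most $2G\cdot\varepsilon^3Z/16=\sigma/2$.

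*Case $s>\underline s$.* Then $k<K$ and $\|q_k\|>e^{-\delta}s$, so $0<r_k\le s\le e^{2\delta}r_k$. The function $\omega$ vanishes for $t\le r_k$, and for all $t$,

$$\omega(t)\le P(s)-P(r_k)\le2\delta\,s\rho(s)\le2\delta Z .$$

For $t\ge s$,

$$\omega(t)=\theta\big(P(s)-P(r_k)\big)-\varepsilon\big(P(t)-P(s)\big)\le s\rho(s)\big(2\theta\delta-\varepsilon\ln(t/s)\big).$$

So $\omega$ can be positive only between $r_k$ and $se^{2\theta\delta/\varepsilon}\le r_ke^{2\delta/\varepsilon}=r_ke^{\varepsilon/3}$. Since $r_k\le G$ and $\varepsilon\le1/5$, the integral is at most

$$2\delta ZG\,(e^{\varepsilon/3}-1)\le\frac{\varepsilon^2}3\cdot\frac{3\varepsilon}8\,GZ=\frac\sigma2 .$$

Condition 2 holds in both cases, and Lemma 3 completes the proof. ∎

## 5 Worst-case guarantees after any number of iterations

Take a method of the form

$$x^t=x^0-\sum_{j<t}\eta_{tj}\nabla f(x^j),\qquad 1\le t\le N, \tag{10}$$

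where each $\eta_{tj}$ is an arbitrary function of $\|\nabla f(x^0)\|,\dots,\|\nabla f(x^{t-1})\|$. This covers $(L_0,L_1)$-GD with any step size, clipped and normalized gradient descent, and their versions with prescribed momentum coefficients.

Fix $\mathbf G=(G_0,\dots,G_N)$. Let $W(L_0,L_1;\mathbf G)$ be the supremum of $f(x^N)-f(x_*)$ over all dimensions, all $f\in\mathcal F_{L_0,L_1}$ with a minimizer $x_*$, and all runs of (10) with $\|x^0-x_*\|\le R$ and $\|\nabla f(x^t)\|=G_t$. We use the convention $\sup\emptyset=-\infty$.

With $I=\{0,\dots,N,*\}$, the template is

$$\begin{aligned}
V(\mathbf G)=\sup\ \ &f_N\\
\text{subject to}\ \ &(x_*,g_*,f_*)=(0,0,0),\quad \|x_0\|^2\le R^2,\\
&x_t=x_0-\textstyle\sum_{j<t}\eta_{tj}g_j,\quad \|g_t\|^2=G_t^2\quad(0\le t\le N),\\
&\text{(S1), (S2), (S3)}.
\end{aligned}\tag{11}$$

This is an SDP in the values $f_t$ and the Gram matrix of $x_0$, the $g_t$ and the $q_{tk}$. For the standard grid and fixed $\theta$, the matrix has order $O(N)$ and there are $O(N^2)$ constraints, up to the logarithmic factors in (7).

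**Theorem 2 (Nearly exact performance estimation).** For every grid, $W(L_0,L_1;\mathbf G)\le V(\mathbf G)$. For the standard grid with $\Delta=\max_tG_t\big(R+\sum_{j<t}|\eta_{tj}|G_j\big)$,

$$W(L_0,L_1;\mathbf G)\ \le\ V(\mathbf G)\ \le\ W\big(L_0,c(\theta)L_1;\mathbf G\big),$$

where the method is the same in all three terms. Taking suprema over $\mathbf G$ gives the same inequalities for the worst case with unrestricted gradient norms.

*Proof.* After translation, every admissible run gives a feasible point of (11) with the same objective value, by Theorem 1(a).

Conversely, factor a feasible Gram matrix into vectors. Condition (S1) with $i=*$ gives $f_t\le\langle g_t,x_t\rangle\le\Delta$. So Theorem 1(b) provides an interpolant in $\mathcal F_{L_0,c(\theta)L_1}$, and $x_*$ minimizes it because $g_*=0$. By induction on $t$, the method started at $x_0$ on this function visits $x_1,\dots,x_N$. Its final error is $f_N$. ∎

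In particular, if a bound for the method holds on $\mathcal F_{L_0,1.2L_1}$, whatever its proof, the template with $\theta=0.99$ returns a bound at least as good on $\mathcal F_{L_0,L_1}$. The proof also allows any other objective and any additional constraints that are linear in the function values and the Gram matrix of the data. For $N=1$, adding $f_0=F$ gives the setting of [4].

## 6 Conservatism of templates on a bounded number of points

The vectors $q_{ik}$ in (S3) are shared by all indices $j$. To show that coupling of this kind is needed, we establish a property of long gradient steps and then prove that inequalities on few points cannot detect it. The first argument adapts the classical geometric analysis of the subgradient method [7, Section 3.2], which is also used in [11].

**Lemma 5 (Delayed descent).** Let $f\in\mathcal F_{L_0,L_1}$, $a>0$, $D=e^{L_1a+1}/L_1$ and $T=\lfloor2D^2/a^2\rfloor$. Suppose that $x^{t+1}=x^t-a_tn_t$ for $0\le t\le T$, where $n_t=\nabla f(x^t)/\|\nabla f(x^t)\|$ and $a/2\le a_t\le a$. Then for some $t\le T$,

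$$f(x^t)\le f(x^0)-\frac{\|\nabla f(x^t)\|-L_0D}{L_1}.$$

*Proof.* Let $y$ minimize $f$ on the ball of radius $D$ around $x^0$, and let $q=\nabla f(y)$. Either $q=0$ or $y=x^0-Dq/\|q\|$. In both cases convexity gives $f(y)+D\|q\|\le f(x^0)$.

If $\langle n_t,x^t-y\rangle>a$, then $\|x^{t+1}-y\|^2\le\|x^t-y\|^2-a^2/2$. This cannot happen for all $t\le T$, so $\langle n_t,x^t-y\rangle\le a$ for some $t\le T$. Put $y'=y+(a+1/L_1)n_t$. Convexity and integration of the first bound in Lemma 1 give

$$f(x^t)+\frac{\|\nabla f(x^t)\|}{L_1}\le f(y')\le f(y)+\Big(\frac{L_0}{L_1}+\|q\|\Big)D\le f(x^0)+\frac{L_0D}{L_1}.\qquad∎$$

Linear convergence at large gradients is known for short steps [5, 4]. Above a larger threshold, it holds for the best iterate with every step size.

**Theorem 3.** Run $(L_0,L_1)$-GD with any $\eta>0$ on $f\in\mathcal F_{L_0,L_1}$. Let $x_*$ be a minimizer with $\|x^0-x_*\|\le R$, and put $F_t=f(x^t)-f(x_*)$ and $T=\lfloor2e^{2\eta+2}/\eta^2\rfloor$. If $\|\nabla f(x^t)\|\ge2e^{\eta+1}L_0/L_1$ for all $t\le N$, then

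$$\min_{t\le N}F_t\le\Big(1+\frac1{2L_1R}\Big)^{-\lfloor N/T\rfloor}F_0
\qquad\text{and}\qquad
\Big\lfloor\frac NT\Big\rfloor\le\frac{L_1^2F_0}{e^{\eta+1}L_0}.$$

*Proof.* Write $G_t=\|\nabla f(x^t)\|$. Apply Lemma 5 with $a=\eta/L_1$, starting at any $x^n$ with $n\le N-T$. It gives an index $t\in(n,n+T]$ with

$$F_t\le F_n-\frac{G_t}{2L_1}. \tag{12}$$

Applying (12) successively $\lfloor N/T\rfloor$ times proves the second claim.

Adding the two inequalities (3) between $x^t$ and $x_*$ gives

$$\langle\nabla f(x^t),x^t-x_*\rangle\ge\frac{G_t}{L_1}\ln\Big(1+\frac{L_1G_t}{L_0}\Big)\ge aG_t .$$

The steps have length at most $a$, so the distance to $x_*$ does not increase. Hence $F_t\le RG_t$, and (12) yields $(1+1/(2L_1R))F_t\le F_n$. Iterating proves the first claim. ∎

The substitution $f\mapsto(L_1^2/L_0)f(\cdot/L_1)$ reduces both the class and the method to the case $L_0=L_1=1$. We use this normalization for the rest of the section and in the appendix. For $\Lambda=1$, set

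$$\psi(s)=C(s)+E_0(s)=(1+s)\ln(1+s)-s .$$

**Theorem 4.** Let $m,N\ge1$ be integers, $\eta\ge17+12\ln m$, $G\ge1$ and $F=2\eta G+\psi(G)$. There are data indexed by $\{0,\dots,N,*\}$ that follow the recursion of $(1,1)$-GD with step size $\eta$, satisfy $\|g_t\|=G$ and $f_t-f_*=F$ for $0\le t\le N$, and have the following properties.

(a) Any at most $m$ of the iterates, together with the minimizer, are $\mathcal F_{1,1}$-interpolable.

(b) If $N\ge G^2$ and $1\le M<(\ln G-1)/\eta$, the full data are not $\mathcal F_{M,M}$-interpolable.

*Proof.* Let $e_0,\dots,e_{N+1}$ be orthonormal and put $\tau=\eta G/(1+G)\in[\eta/2,\eta]$. Define

$$x_t=\frac{\tau}{\sqrt2}e_t,\qquad g_t=\frac G{\sqrt2}(e_t-e_{t+1}),\qquad f_t=F .$$

Then $x_{t+1}=x_t-\eta g_t/(1+G)$ and $h_t=\tau G/2-F\ge\eta G/4-F$.

For $J\subset\{0,\dots,N\}$, let $c_j=0$ for $j\notin J$ and $c_j=c_{j+1}+1$ for $j\in J$. The vector $v_J=(\sqrt2/G)\sum_jc_je_j$ satisfies

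$$\langle v_J,g_t\rangle=1\quad(t\in J),\qquad \|v_J\|\le\sqrt2\,|J|^{3/2}/G .$$

Put $b=F+\psi(G)$, and complete the data by $x_*=-b\,v_{\{0,\dots,N\}}$, $g_*=0$ and $f_*=0$.

(a) Fix $J$ with $|J|\le m$. We use Lemma 3 with $\Lambda=\theta=1$. Let $r=G/(3m^{3/2})$ and $\Psi=C+E_r$. Since $\rho(t)\le1/t$,

$$\Psi'(G)\le1+\ln(G/r)\le\eta/8 .$$

Hence $B_\Psi(g,g_t)\le2G\Psi'(G)\le\eta G/4$ whenever $\|g\|\le G$. Take the pieces

$$\Pi_t(g)=\langle x_t,g\rangle-F+B_\Psi(g,g_t)\quad(t\in J),$$

$$\Pi_*(g)=\psi(g)+\langle x_*,g\rangle,\qquad \Pi_J(g)=\psi(g)-b\langle v_J,g\rangle .$$

The pieces $\Pi_t$ have cutoff $r$, and the last two have cutoff zero. Condition 1 of Lemma 3 is provided by $\Pi_t$ and $\Pi_*$.

For condition 2, note that $\langle x_t,g_j\rangle\le0$ for $j\in J\setminus\{t\}$, so $\Pi_t(g_j)\le\eta G/4-F\le h_j$. On the ball $\|g\|\le r$,

$$\Pi_t(g)\le\eta G-F=-b/2,$$

and in particular $\Pi_t(0)\le0=h_*$. The pieces $\Pi_*$ and $\Pi_J$ vanish at the origin and equal $-F\le h_j$ at each $g_j$ with $j\in J$.

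Finally, $r\|v_J\|\le1/2$, so $\Pi_J\ge-b/2\ge\Pi_t$ on the ball $\|g\|\le r$. This gives condition 3.

(b) Suppose that an interpolant exists in $\mathcal F_{M,M}$, and apply Lemma 5 with $a=\eta$. The hypothesis on $M$ means that $e^{M\eta+1}<G$. Thus $T\le2e^{2M\eta+2}/(M\eta)^2<G^2\le N$. The lemma gives an index $t\le T$ with $f_t<f_0$, although all the $f_t$ are equal. ∎

Theorem 4 affects PEP values as well as interpolation. Consider the worst case of $\min_{t\le N}\|\nabla f(x^t)\|$ under the condition $f(x^0)-f(x_*)\le F$. By Theorem 3, its true value is at most $2e^{\eta+1}$ for all large $N$.

Now take any relaxation made of valid inequalities, each involving at most $m$ iterates and the minimizer. It accepts the data of Theorem 4, so its value is at least $G$ for every $N$. With $\eta$ fixed, the ratio is unbounded as $G\to\infty$. In contrast, (S1)–(S3) on the standard grid reject these data once $G>e^{c(\theta)\eta+1}$ and $N\ge G^2$.

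**Remark (The logarithm is sharp).** Suppose that data with all $G_i\le G$ satisfy the two-point inequalities (3), and put $M=1+\ln(1+G)$. For $0<s=\|p\|\le G$,

$$\nabla^2\psi(p)\preceq\frac{\ln(1+s)}s\,\mathrm{Id}\preceq\frac M{1+s}\,\mathrm{Id}.$$

Hence $B_\psi(g_j,g_i)/M\le\phi(g_j,g_i)$. Apply Lemma 3 with $L_0=\Lambda=M$ and $\theta=1$ to the pieces $\langle x_i,g\rangle-f_i+B_\psi(g,g_i)/M$. It shows that the data are $\mathcal F_{M,M}$-interpolable. For each fixed $m\ge2$, the loss of $m$-point conditions is therefore $\Theta(\ln G)$ as $G\to\infty$.

## 7 Conclusion

With the gradient norms as parameters, performance estimation for convex $(L_0,L_1)$-smooth functions reduces to semidefinite programming, with no loss in $L_0$ and a factor below $1.2$ in $L_1$. The information missing from pairwise inequalities is supplied by one auxiliary proximal trajectory per point. No choice of inequalities on a bounded number of points can replace it.

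Three limitations remain:

- The factor applies to the constant $L_1$. The worst-case value itself can be sensitive to that constant.
- A guarantee for unrestricted gradient norms requires an outer maximization over $\mathbf G$, for which we give no efficient algorithm.
- The standard grid is large when $\theta$ is close to one, and we report no numerical experiments. Coarser grids still give valid upper bounds.

Appendix A shows that a finite SDP cannot be exact. We do not know whether finite templates with the same parameters can achieve factors arbitrarily close to one.

## A Nonexistence of an exact finite template

**Theorem 5.** Fix $G>0$, and consider data consisting of a minimizer and two points with gradient norm $G$. The set of Gram matrices and function values of such $\mathcal F_{1,1}$-interpolable data is not semialgebraic. In particular, it is not a projection of the feasible set of a finite SDP.

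*Proof.* Denote the two gradients by $g_\pm$ and the points by $x_\pm$. The quantity $b=\|g_++g_-\|^2/4$ is linear in the Gram matrix. For $0<b<G^2$, put

$$\tau=\sqrt{G^2-b},\qquad H(b)=\int_0^\tau\frac{dt}{1+\sqrt{b+t^2}} .$$

We claim that the infimum of $\langle g_+-g_-,x_+-x_-\rangle$ over interpolable data with this value of $b$ is $4\tau H(b)$. Adding the two inequalities (3) gives the lower bound.

For the upper bound, take $g_\pm=(\sqrt b,\pm\tau)\in\mathbb R^2$ and $\zeta>0$. Let

$$h_1(p)=\frac{p_1^2}2+(1+\zeta)\chi(p_2),\qquad \chi''(t)=\frac1{1+\sqrt{b+t^2}} .$$

The bound $\nabla^2h_1(p)\succeq\mathrm{Id}/(1+\|p\|)$ can fail only where $\zeta(1+\|p\|)<\sqrt b-|p_1|$. This is a bounded subset of $\{p_1<\sqrt b-\zeta\}$. The function

$$h_2(p)=\psi(p)+M\big(\sqrt b-\zeta/2-p_1\big)$$

satisfies the curvature bound everywhere. For large $M$ it exceeds $h_1$ on that subset and is smaller than $h_1$ at $g_\pm$.

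By Lemma 2(b), the conjugate of $h=\max\{h_1,h_2\}$ lies in $\mathcal F_{1,1}$. It has a minimizer because $\partial h(0)\ne\emptyset$. Its gradients at $x_\pm=\nabla h_1(g_\pm)$ are $g_\pm$, and

$$\langle g_+-g_-,x_+-x_-\rangle=4(1+\zeta)\tau H(b).$$

Letting $\zeta\to0$ proves the claim.

If the set were semialgebraic, the Tarski–Seidenberg theorem would make $H$ and $H'$ semialgebraic. However,

$$-H'(b)=\frac1{2\tau(1+G)}+\int_0^\tau\frac{dt}{2\sqrt{b+t^2}\,\big(1+\sqrt{b+t^2}\big)^2}=\Theta\big(\ln(1/b)\big)\qquad(b\downarrow0).$$

A semialgebraic function that tends to infinity as $b\downarrow0$ grows like a negative power of $b$, by its Puiseux expansion. This is a contradiction. ∎
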